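\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\A}{\mathrm{A_{tot}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\ph}{\hat{\mathbf{p}}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\vh}{\hat{\mathbf{v}}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nnu}{\boldsymbol{\nu}}
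\newcommand{\pih}{\hat{\pi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\linf}[1]{\|#1\|_\infty}
\DeclareMathOperator{\spn}{sp}

\title{A Short Proof of the Sample Complexity Bounds\\ for Average-reward MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin and Sidford showed that $\widetilde O(\tmix\eps^{-3})$ oblivious samples per state-action pair suffice to find an $\eps$-optimal policy of an average-reward Markov decision process (MDP) whose policies all mix in time $\tmix$. We give a self-contained proof of this theorem in under two pages. It yields the best rate now known, with a small constant: $\lceil 32\,\tmix\eps^{-2}\log(2\A/\delta)\rceil$ samples for each of the $\A$ pairs, where $\delta$ is the failure probability. The only probabilistic tools are Markov's inequality and a union bound. By working with the exponential of the empirical value vector, we avoid variance bounds altogether. We also give a short proof of the accompanying $\Omega(\A\tmix\eps^{-2})$ lower bound.
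\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the number of samples needed to learn a nearly optimal policy in a Markov decision process (MDP). The states, actions and rewards are known. The transition probabilities are not, but a \emph{generative model} returns an independent next state for any state-action pair on request. In an average-reward MDP (AMDP) a policy is judged by its long-run reward per step, and in a discounted MDP (DMDP) by a geometrically weighted sum of rewards.

For AMDPs with bounded mixing time, Jin and Sidford~\cite{JS21} proved that the number of oblivious samples needed is linear in the mixing time. Their upper bound is a brief reduction to a theorem of Li, Wei, Chi and Chen~\cite{LWCC} on DMDPs, and most of the difficulty lies in that theorem. Later work sharpened the dependence on the accuracy~\cite{WBG,ZC23,ZC24}. Recently Zurek and Chen~\cite{ZC26} simplified the analysis and removed the superfluous logarithms. All of these proofs bound the one-step sampling error by a Bernstein-type inequality, and must then control how the resulting variances accumulate over a long horizon.

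We show that variances can be left out of the argument. The Chernoff bound, in its raw exponential form, is itself the main part of a Bellman operator. This observation resolves both the dependence of the learned policy on the samples and the accumulation of errors, in a few lines each. The algorithm and the rates below are known, and the contribution is the proof.

\subsection{Problem Setup}

An MDP has a finite state set $\calS$ and, for each $s\in\calS$, a finite nonempty action set $\calA_s$. The sets $\calA_s$ are disjoint, so an action determines its state, and $\A=\sum_s|\calA_s|$ counts the state-action pairs. Action $a$ earns a known reward $r_a\in[0,1]$ and leads to a state drawn from an unknown distribution $\pp_a$ on $\calS$. An algorithm is \emph{oblivious} if the number of samples it draws from each $\pp_a$ is fixed in advance.

A \emph{policy} $\pi$ selects an action $\pi(s)\in\calA_s$ at every state. It has a transition matrix $\PP^\pi$ with rows $\pp_{\pi(s)}$ and a reward vector $\rr^\pi$ with entries $r_{\pi(s)}$. Randomized policies, which select a distribution on each $\calA_s$, occur only in the lower bound. We work under the assumption of~\cite{JS21}.

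\begin{assumption}\label{assum}
For a known integer $\tmix\ge1$, every policy $\pi$ has a stationary distribution $\nnu^\pi$ such that $\|\qq^\top(\PP^\pi)^{\tmix}-(\nnu^\pi)^\top\|_1\le\frac12$ for all distributions $\qq$ on $\calS$.
\end{assumption}

The average reward of $\pi$ is then $V^\pi=\ip{\nnu^\pi}{\rr^\pi}$ from every initial distribution. Let $\pi^\star$ maximize it and write $V^\star=V^{\pi^\star}$. A policy $\pi$ is \emph{$\eps$-optimal} if $V^\pi\ge V^\star-\eps$.

\subsection{Results}

Our main result is a short proof of the following upper bound.

\begin{theorem}\label{thm:ub}
Let $\eps,\delta\in(0,1)$. There is an oblivious algorithm which, on any MDP satisfying Assumption~\ref{assum}, draws
\[
n=\left\lceil\frac{32\,\tmix}{\eps^2}\log\frac{2\A}{\delta}\right\rceil
\]
samples per state-action pair and returns a deterministic policy that is $\eps$-optimal with probability at least $1-\delta$.
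\end{theorem}

Theorem~1 of~\cite{JS21} draws the same conclusion from $O(\A\tmix\eps^{-3}\log(\A/\eps\delta))$ samples in total. Theorem~\ref{thm:ub} implies it with a factor $1/\eps$ to spare. (When $\A=1$ no samples are needed.) We also reprove the lower bound of that paper, together with its extension to randomized policies \cite[Theorems~2 and~3]{JS21}.

\begin{theorem}\label{thm:lb}
Let $N\ge1$, $K\ge2$ and $\tmix\ge1$ be integers and let $0<\eps\le1/100$. Suppose an oblivious algorithm returns an $\eps$-optimal policy with probability at least $3/4$ on every MDP that satisfies Assumption~\ref{assum} and has $N+1$ states and $\A=NK+1$ state-action pairs. Then it draws $\Omega(\A\tmix/\eps^2)$ samples on some such MDP. Both the algorithm and the policy may be randomized.
\end{theorem}

\subsection{Approach}

As in~\cite{JS21}, we solve a discounted problem with horizon of order $\tmix/\eps$. Let $\ph_a$ be the empirical distribution of the $n$ samples from $\pp_a$. Let $\vh$ be the optimal value vector of the empirical DMDP, rescaled to have entries in $[0,1]$. For a fixed vector $\xx$, the Chernoff bound~\cite{Che} says that with probability at least $1-e^{-n\eta}$,
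\[
\ip{\ph_a}{\xx}\le U_a(\xx):=\log\ip{\pp_a}{e^{\xx}}+\eta .
\]
We use the form of $U_a$ in three ways.

First, if $\xx$ is the logarithm of an affine function of the bias of $\pi^\star$, then $U_a(\xx)$ can be computed exactly. This shows that no entry of $\vh$ is much below $V^\star$ (Lemma~\ref{lem:value}).

Second, $U_a$ is $1$-Lipschitz in $\ell_\infty$, so it can take the place of the samples at one state in the Bellman equation. The new fixed point is independent of those samples. If $a$ is optimal in the empirical DMDP, the Chernoff bound for this one vector implies the same bound for $\vh$, with no loss (Lemma~\ref{lem:transfer}).

Third, after exponentiation the bound for $\vh$ is linear in $\pp_a$. Averaging it over the stationary distribution of the learned policy cancels the transition probabilities. What remains says that the policy earns nearly $\min_s\vh(s)$.

For the lower bound we use an instance that behaves as a two-state chain after one step. Its average reward and mixing time are explicit, and one application of Pinsker's inequality finishes the proof.

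\subsection{Previous Work}

Table~\ref{tab} lists the closest upper bounds and what their proofs rely on.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{\textbf{Samples per state-action pair sufficient for an $\eps$-optimal policy in an AMDP}, up to constants. Here $H\ge1$ bounds the span of the optimal bias. Under Assumption~\ref{assum} one can take $H=O(\tmix)$.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Reference & Samples & Proof relies on\\
\midrule
Jin, Sidford~\cite{JS21} & $\tmix\eps^{-3}\log(\A/\eps\delta)$ & main theorem of~\cite{LWCC}\\
Wang, Blanchet, Glynn~\cite{WBG} & $\tmix\eps^{-2}\log(\A\tmix/\eps\delta)$ & analysis of~\cite{LWCC}, finer variance bounds\\
Zurek, Chen~\cite{ZC23} & $H\eps^{-2}\log(\A H/\eps\delta)$ & analysis of~\cite{LWCC}, finer variance bounds\\
Zurek, Chen~\cite{ZC26} & $H\eps^{-2}\log(\A/\delta)$ & Bernstein bounds, bracketing, DMDP theorem\\
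Theorem~\ref{thm:ub}, Remark~\ref{rem:span} & $H\eps^{-2}\log(\A/\delta)$ & Markov's inequality, contraction\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{DMDPs.}
Azar, Munos and Kappen~\cite{AMK} analyzed the empirical DMDP by combining Bernstein's inequality with a bound on the total variance. Agarwal, Kakade and Yang~\cite{AKY} introduced the device of altering a single state to obtain value vectors independent of that state's samples. They make the state absorbing and take a union bound over a net of its possible values. Li et al.~\cite{LWCC} reached the low-accuracy range needed in~\cite{JS21} by adding a high-order error expansion and a random perturbation of the rewards. Zurek and Chen~\cite{ZC24} later dispensed with the perturbation.

\paragraph{AMDPs.}
The rate $\widetilde O(\A\tmix\eps^{-2})$ is due to Wang, Blanchet and Glynn~\cite{WBG}. Bounds in terms of the bias span appear in~\cite{WWY,ZC23}. Model-free methods based on variance reduction now reach similar rates, with additional logarithms or lower-order terms~\cite{CLZ,ZC26b}.

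The closest work, and the simplest earlier proof we know, is that of Zurek and Chen~\cite{ZC26}. They obtain the rate of Theorem~\ref{thm:ub} for the same algorithm, up to the constant in the horizon. The idea of avoiding the net of~\cite{AKY} through monotonicity of a scalar Bellman residual is theirs: they control a deviation term by its values at two endpoints. Lemma~\ref{lem:transfer} should be seen as a one-sided, one-point relative of their argument. Their proof establishes two-sided Bernstein-type inequalities, derives a guarantee for DMDPs, refines it to depend on the span, and then passes to average reward. Here the confidence bound itself is placed in the auxiliary Bellman equation, and Lemma~\ref{lem:transfer} leads directly to the average reward. We need no variance estimate, no bound on the span of $\vh$, and no guarantee for the true DMDP. Their longer argument also gives results that we do not reprove, on DMDPs, value estimation, inexact planning and undiscounted planning.

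\paragraph{Other ingredients.}
Bellman equations built from $\log\ip{\pp_a}{e^{\xx}}$ go back to the risk-sensitive control of Howard and Matheson~\cite{HM}. Fei et al.~\cite{Fei} used their exponentiated form to analyze risk-sensitive learning. Our objective and algorithm are risk-neutral, and the operator appears only in the analysis. Lemma~\ref{lem:bias} is standard (see~\cite{WWY,ZC24}). The instance in Section~\ref{sec:lb} adapts the two-state MDP of Jaksch, Ortner and Auer~\cite{JOA}, and the averaging argument there is the one used for bandits by Auer et al.~\cite{ACFS}.

\subsection{Notation}

Vectors and matrices are bold, and $\one$ is the all-ones vector. Exponentials, logarithms and inequalities of vectors are entrywise, and logarithms are natural. The span of $\xx\in\R^\calS$ is $\spn(\xx)=\max_s\xx(s)-\min_s\xx(s)$.

\section{Upper Bound}\label{sec:ub}

This section proves Theorem~\ref{thm:ub}. We state the algorithm and the Chernoff bound, and extract from mixing the one fact we need (Lemma~\ref{lem:bias}). We then bound the empirical values from below (Lemma~\ref{lem:value}) and show that they obey the Chernoff bound (Lemma~\ref{lem:transfer}). The parameters $\lambda,\eta>0$ are arbitrary until the final step.

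\paragraph{The algorithm.}
For each action $a$, draw $n$ samples from $\pp_a$ and let $\ph_a$ be their empirical distribution. Define $\calT:\R^\calS\to\R^\calS$ by
\[
(\calT\xx)(s)=\max_{a\in\calA_s}\frac{\lambda r_a+\ip{\ph_a}{\xx}}{1+\lambda}.
\]
This is the rescaled Bellman operator of the empirical DMDP with discount factor $\gamma=1/(1+\lambda)$. It is a $\gamma$-contraction in $\ell_\infty$ and maps $[0,1]^\calS$ to itself. It therefore has a unique fixed point $\vh$, which lies in $[0,1]^\calS$ and satisfies
\begin{equation}\label{eq:bellman}
(1+\lambda)\vh(s)\ge\lambda r_a+\ip{\ph_a}{\vh}\qquad\text{for all }s\in\calS,\ a\in\calA_s .
\end{equation}
Call $a$ \emph{greedy} if equality holds in~\eqref{eq:bellman}. Every state has a greedy action. The algorithm computes $\vh$, for example by linear programming, and returns any policy $\pih$ made of greedy actions.

\paragraph{The Chernoff bound.}
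Let $U_a(\xx)=\log\ip{\pp_a}{e^{\xx}}+\eta$. This function is monotone and satisfies $U_a(\xx+c\one)=U_a(\xx)+c$, so it is $1$-Lipschitz in $\ell_\infty$. For fixed $\xx\in\R^\calS$, independence of the samples gives $\E\,e^{n\ip{\ph_a}{\xx}}=\ip{\pp_a}{e^{\xx}}^n$. By Markov's inequality,
\begin{equation}\label{eq:chernoff}
\mathbb{P}\big(\ip{\ph_a}{\xx}>U_a(\xx)\big)\le e^{-n\eta}.
\end{equation}

The vector $\bg$ in the first lemma is the negative of the bias of $\pi^\star$, up to a shift.

\begin{lemma}\label{lem:bias}
There is a vector $\bg\in[0,2\tmix]^\calS$ with $\PP^{\pi^\star}\bg=\bg+\rr^{\pi^\star}-V^\star\one$.
\end{lemma}

\begin{proof}
Drop the superscript $\pi^\star$. Multiplication by $\PP$ does not increase the span. Multiplication by $\PP^{\tmix}$ at least halves it, since any two rows of $\PP^{\tmix}$ are distributions at $\ell_1$-distance at most $1$. Hence $\xx_k=\PP^k(V^\star\one-\rr)$ has span at most $2^{-\lfloor k/\tmix\rfloor}$. Also $\linf{\xx_k}\le\spn(\xx_k)$, because $\ip{\nnu}{\xx_k}=0$. So $\bg=\sum_{k\ge0}\xx_k$ converges, has span at most $2\tmix$, and satisfies $\PP\bg=\bg-\xx_0$. Add a multiple of $\one$ to make its least entry $0$.
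\end{proof}

\begin{lemma}\label{lem:value}
With probability at least $1-|\calS|e^{-n\eta}$, we have $\min_s\vh(s)\ge V^\star-2\lambda\tmix-\eta/\lambda$.
\end{lemma}

\begin{proof}
Let $\yy=\one+\lambda\bg$. By~\eqref{eq:chernoff}, with the stated probability every action $a$ used by $\pi^\star$ satisfies
\begin{equation}\label{eq:event}
\ip{\ph_a}{\log\yy}\le\log\ip{\pp_a}{\yy}+\eta .
\end{equation}
Let $c$ be the least entry of $\vh+\log\yy$, attained at the state $s$. Write $a=\pi^\star(s)$ and $y=\yy(s)\ge1$. Lemma~\ref{lem:bias} gives $\ip{\pp_a}{\yy}=y+\lambda(r_a-V^\star)$. Therefore
\begin{align*}
\lambda(\vh(s)-r_a)
&\overset{(i)}{\ge}\ip{\ph_a}{\vh}-\vh(s)
\overset{(ii)}{\ge}\log y-\ip{\ph_a}{\log\yy}\\
&\overset{(iii)}{\ge}-\log\Big(1+\frac{\lambda(r_a-V^\star)}{y}\Big)-\eta
\overset{(iv)}{\ge}\frac{\lambda(V^\star-r_a)}{y}-\eta ,
\end{align*}
by $(i)$ inequality~\eqref{eq:bellman}, $(ii)$ the choice of $s$, $(iii)$ inequality~\eqref{eq:event}, and $(iv)$ $\log(1+z)\le z$. Divide by $\lambda$ and add the inequality $\log y\ge1-1/y$ to get
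\[
c=\vh(s)+\log y\ge V^\star+\Big(1-\frac1y\Big)(1+r_a-V^\star)-\frac\eta\lambda\ge V^\star-\frac\eta\lambda .
\]
The claim follows because $\vh\ge c\one-\log\yy$ and $\log\yy\le\lambda\bg\le2\lambda\tmix\one$.
\end{proof}

Since $\vh$ depends on the samples, \eqref{eq:chernoff} does not apply to it. For greedy actions the conclusion holds nonetheless.

\begin{lemma}\label{lem:transfer}
With probability at least $1-\A e^{-n\eta}$, every greedy action $a$ satisfies $\ip{\ph_a}{\vh}\le U_a(\vh)$.
\end{lemma}

\begin{proof}
Fix a state $s$ and an action $a\in\calA_s$. Replace coordinate $s$ of $\calT\xx$ by $(\lambda r_a+U_a(\xx))/(1+\lambda)$ and keep the other coordinates. The new operator is again a $\gamma$-contraction. Its fixed point $\ww$ depends only on the samples at other states, so it is independent of $\ph_a$. By~\eqref{eq:chernoff}, $\ip{\ph_a}{\ww}\le U_a(\ww)$ with probability at least $1-e^{-n\eta}$.

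Suppose this holds and $a$ is greedy, and let $\dd=\ww-\vh$. At each state $s'\ne s$ the two operators agree, so $|\dd(s')|\le\gamma\linf{\dd}$. Hence $\linf{\dd}=|\dd(s)|$. Subtracting the two fixed-point equations at $s$ gives
\[
(1+\lambda)\dd(s)=U_a(\ww)-\ip{\ph_a}{\vh}\ge\ip{\ph_a}{\dd}\ge-|\dd(s)| ,
\]
which forces $\dd(s)\ge0$. As $U_a$ is $1$-Lipschitz,
\[
U_a(\vh)\ge U_a(\ww)-\dd(s)=\ip{\ph_a}{\vh}+\lambda\dd(s)\ge\ip{\ph_a}{\vh}.
\]
A union bound over all actions completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Take $\lambda=\eps/(4\tmix)$ and $\eta=\lambda\eps/8$. Then $e^{-n\eta}\le\delta/(2\A)$, so the conclusions of Lemmas~\ref{lem:value} and~\ref{lem:transfer} both hold with probability at least $1-\delta$. Assume that they do, and write $\PP,\rr,\nnu$ for $\PP^{\pih},\rr^{\pih},\nnu^{\pih}$.

For each state $s$ the action $a=\pih(s)$ is greedy, so $\ip{\ph_a}{\vh}=\vh(s)+\lambda(\vh(s)-\rr(s))$. Exponentiating the bound of Lemma~\ref{lem:transfer} and using $e^z\ge1+z$, we obtain
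\[
(\PP e^{\vh})(s)\ge e^{\ip{\ph_a}{\vh}-\eta}\ge e^{\vh(s)}\big(1+\lambda(\vh(s)-\rr(s))-\eta\big).
\]
Average this over $\nnu$. Stationarity gives $\ip{\nnu}{\PP e^{\vh}}=\ip{\nnu}{e^{\vh}}$, and $\vh\le\one$, so
\[
\sum_s\nnu(s)\,e^{\vh(s)}\big(\vh(s)-\rr(s)\big)\le\frac\eta\lambda\ip{\nnu}{e^{\vh}}\le\frac{e\eta}{\lambda}.
\]
For $r\le1$ the function $z\mapsto e^z(z-r)$ is nondecreasing on $[0,\infty)$. With $m=\min_s\vh(s)\ge0$, the left side is thus at least $e^m(m-V^{\pih})$. Since $e^m\ge1$, we get $m-V^{\pih}\le e\eta/\lambda$. Lemma~\ref{lem:value} now gives
\begin{equation}\label{eq:final}
V^\star-V^{\pih}\le2\lambda\tmix+(1+e)\frac\eta\lambda\le\frac\eps2+\frac\eps2=\eps ,
\end{equation}
as required.
\end{proof}

\begin{remark}[Bias span]\label{rem:span}
The proof extends beyond Assumption~\ref{assum}. Suppose only that an optimal policy has constant average reward $V^\star$ and a bias vector of span at most a known $H>0$. This is the usual setting for weakly communicating MDPs, and it means that Lemma~\ref{lem:bias} holds with $H$ in place of $2\tmix$. The last step works for every stationary distribution $\nnu$ of $\PP^{\pih}$. The average reward of $\pih$ from any initial state is $\ip{\nnu}{\rr^{\pih}}$ for one such $\nnu$, namely the Ces\`aro limit of the state distributions. So the first inequality in~\eqref{eq:final} bounds the loss from every initial state by $\lambda H+4\eta/\lambda$. With $\eta=\log(2\A/\delta)/n$ and $\lambda=2\sqrt{\eta/H}$, the loss is at most
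\[
4\sqrt{H\log(2\A/\delta)/n}
\]
with probability at least $1-\delta$. This is the span-based rate of~\cite{ZC26}, where the (unoptimized) constant is $802$.
\end{remark}

\section{Lower Bound}\label{sec:lb}

This section proves Theorem~\ref{thm:lb}. Write $t=\tmix$, $p=1/(2t)$ and $\theta=50\eps\le1/2$. The states are $0,1,\dots,N$. Every action leads either to state $0$ or to a uniformly random state in $\{1,\dots,N\}$.
\begin{itemize}
\item State $0$ has one action. It has reward $1$ and leads to $0$ with probability $1-p$.
\item Each state $i\ge1$ has $K$ actions, all with reward $0$. One hidden \emph{good} action $k_i$ leads to $0$ with probability $(1+\theta)p$. The others lead to $0$ with probability $p$.
\end{itemize}
If a randomized policy $\pi$ plays action $k$ at state $i$ with probability $\pi_i(k)$, let $f=\frac1N\sum_{i=1}^N\pi_i(k_i)$ be its average weight on the good actions.

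\subsection{Average Reward and Mixing Time}

\begin{lemma}\label{lem:instance}
These MDPs satisfy Assumption~\ref{assum}, and every randomized policy $\pi$ has $V^\star-V^\pi\ge8\eps(1-f)$.
\end{lemma}

\begin{proof}
From any initial distribution, the state after $j\ge1$ steps is $0$ with some probability $\alpha_j$ and is otherwise uniform on $\{1,\dots,N\}$. With $q=(1+\theta f)p$ we have $\alpha_{j+1}=(1-p)\alpha_j+q(1-\alpha_j)$. The limit of this recursion is
\[
V^\pi=\frac{q}{p+q}=1-\frac1{2+\theta f}\in\Big[\frac12,\frac35\Big].
\]
It is largest at $f=1$, and
\[
V^\star-V^\pi=\frac{\theta(1-f)}{(2+\theta f)(2+\theta)}\ge\frac4{25}\,\theta(1-f)=8\eps(1-f).
\]
The $\ell_1$-distance to stationarity after $t$ steps is $2|\alpha_t-V^\pi|$. If $t=1$, then $\alpha_1\in[\frac12,\frac34]$ and the distance is at most $\frac12$. If $t\ge2$, then $\alpha_1\in[p,1-p]$, so $2|\alpha_1-V^\pi|\le(1-\frac1t)+\frac15$. Each later step multiplies the distance by $1-p-q\in[0,1-\frac1t]$. After $t$ steps it is at most $(1-\frac1t)^t+\frac15(1-\frac1t)^{t-1}\le\frac1e+\frac1{10}<\frac12$.
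\end{proof}

\subsection{Proof of the Lower Bound}

We use two standard inequalities between distributions: Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and $\mathrm{KL}\le\chi^2$.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Suppose the algorithm draws $n_{i,k}$ samples for action $k$ of state $i$, and $M$ samples in all. These numbers do not depend on the good actions. Choose $k_1,\dots,k_N$ independently and uniformly, and let $\pi$ be the output. By Lemma~\ref{lem:instance}, $f\ge\frac78$ with probability at least $\frac34$. Hence $\E f\ge\frac{21}{32}>\frac58$.

Fix a state $i\ge1$ and the good actions of the other states. Let $\E_k$ denote expectation when $k_i=k$. Let $\E_0$ denote expectation when instead every action of state $i$ leads to $0$ with probability $p$. The two experiments differ only in $n_{i,k}$ independent samples. Each contributes at most $(\theta p)^2/(p(1-p))\le2\theta^2p$ to the KL divergence of the first experiment from the second. Pinsker's inequality gives
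\[
\E_k\,\pi_i(k)\le\E_0\,\pi_i(k)+\theta\sqrt{p\,n_{i,k}} .
\]
Average over $k$, using $\sum_k\pi_i(k)=1$, and then over the other good actions and over $i$. By concavity of the square root,
\[
\frac58<\E f\le\frac1K+\theta\sqrt{\frac{pM}{NK}} .
\]
Since $K\ge2$, we conclude that $M\ge NK/(64\theta^2p)=NK\tmix/(80000\,\eps^2)$.
\end{proof}

\section{Discussion}

We have proved the upper and lower bounds of~\cite{JS21} from first principles, in forms that differ only by a factor of order $\log(\A/\delta)$. Two directions seem worth pursuing with the same method.

\paragraph{Unknown parameters.} The algorithm uses $\tmix$ or $H$ to set the discount factor. Methods that avoid this are known, for example undiscounted planning in the empirical MDP~\cite{ZC24,ZC26}. We do not know whether they admit an equally short analysis.

\paragraph{Other sampling models.} Lemma~\ref{lem:transfer} uses only that the samples at different states are independent and that the estimate and its confidence bound are $1$-Lipschitz in $\ell_\infty$. It may therefore be useful in offline and robust problems, where arguments with absorbing MDPs and nets are also used.

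\end{document}
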